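\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\bl}{\underline{\beta}}
\newcommand{\bu}{\overline{\beta}}
\begin{document}

\title{\LARGE\bf On the Best Possible Speed of Non-Bayesian Social Learning from Actions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\sloppy

\begin{abstract}
In the linear model of non-Bayesian social learning, each agent averages his Bayesian posterior with the beliefs of his neighbors. Molavi and Jadbabaie asked what remains of the theory when those beliefs must be estimated from observed actions. We study this question over all possible estimators. Agents are myopic, the network is finite and strongly connected, and finite, conditionally independent, full-support signals jointly identify one of finitely many states. For a class of choice rules that includes probability matching and all Luce power rules, some estimator always leads to almost sure learning. Exponential speed at a state is possible if and only if, against every alternative, some agent's Kullback--Leibler divergence is at least the logarithm of the reciprocal of his self-reliance. Otherwise no estimator that learns in every state does better than a power of time. We give explicit bounds on the best exponent. They do not depend on the topology, and they coincide for two states, for weak signals, and for almost every signal structure. Under logit choice learning is also always possible, with best exponent $1/2$ for weak signals. For exact best responses and two states we determine, outside a boundary case, when learning is possible and its best exponent.
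\end{abstract}

\section{Introduction}
\label{sec:intro}
People rarely see the probabilities that others assign to an uncertain event. A farmer sees which seed his neighbor plants, and an investor sees which assets his competitors buy. Such choices depend on beliefs but reveal only part of them. They reveal least when the chooser is nearly certain, which is the situation of every agent in a society that is close to a consensus.

We study the consequences for the model of \cite{JMST,MJ}. There, agents receive private signals about an unknown state, and each agent repeatedly takes a convex combination of his own Bayesian posterior and his neighbors' beliefs. The weight $a_i$ that agent $i$ puts on his posterior is his self-reliance. Molavi and Jadbabaie \cite{MJ} prove that a strongly connected society learns the state whenever its members can distinguish it collectively, and they report that learning is exponentially fast. They close with a question. Suppose that actions carry only limited information about beliefs, so that agents must run the same update with estimates formed from past actions. How much of the theory survives?

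The closest earlier work treats particular rules, with actions sampled from beliefs. Salhab, Ajorlou, and Jadbabaie \cite{SAJ} estimate a neighbor's belief by a point mass at his last action. They show that society can then mislearn when self-reliance is low, and they give conditions for learning in terms of self-confident experts. JafariNodeh, Ajorlou, and Jadbabaie \cite{JAJ} restore learning by changing the update. Their agents keep a separate, fully Bayesian private belief and pool it geometrically with action frequencies. Neither paper determines what the original update can achieve with a well-chosen estimator.

We prove limits that hold for every estimator, and we construct estimators that approach them. The assumptions throughout are a strongly connected network, full-support priors, and finite, conditionally independent, full-support signals that jointly identify the state. The sharpest results concern \emph{noiseless} choice rules, for example those that choose $\theta$ with probability proportional to the $r$th power of the belief in $\theta$. For these rules Theorem~\ref{thm:main} says the following.
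\begin{itemize}
\item Almost sure learning can always be restored, by an estimator in which each agent uses only his neighbors' actions. The estimator is tuned to the likelihoods, self-reliances, and choice rules, but not to the network.
\item Exponential speed at $\theta$ is compatible with learning in all states if and only if, for each $\theta'\ne\theta$, some agent has Kullback--Leibler divergence $D_i(\theta'\Vert\theta)\ge\log(1/a_i)$.
\item When this condition fails, the best speed is polynomial. With two states the best exponent is
\[
\max_i\Big[\frac1{\min\{r,\kappa_i'\}}-\frac1{\kappa_i}\Big],
\]
where $i$ ranges over the agents with informative signals, and $\kappa_i,\kappa_i'$ are explicit moment indices of agent $i$'s likelihood ratio. With more states we give bounds of the same form, which agree for almost every signal structure.
\end{itemize}
We also treat logit choice and, with two states, exact best responses. One further consequence is that geometric pooling, which is the faster method when beliefs are observed \cite{KITS}, is never exponentially fast under noiseless or logit choice.

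The exponent comes from a conflict between two requirements. To leave a false consensus, agents must put some doubt into their estimates, and their signals must amplify this doubt until it shows in their actions. The same doubt is present when the consensus is correct, and unlucky runs of signals then amplify it into errors. The first term of the exponent measures how quickly doubt may vanish, and the second measures the cost of the unlucky runs.

There is a large literature on learning from actions. Bayesian agents are studied in \cite{Banerjee,BHW,SS,HST}, among many others. In the sequential model, \cite{PRSS} obtains an optimal error of order $1/t$ when agents occasionally reveal their signals. Non-Bayesian rules are classified in \cite{MTJ}, and partial sharing of beliefs is studied in \cite{BMS}. We borrow several tools. Our estimator follows the test-and-redraw scheme of Foster and Young \cite{FY}. The impossibility proof uses the Hellinger criterion for absolute continuity of Kabanov, Liptser, and Shiryaev \cite{KLS}. The moment indices are the tail indices of Kesten's random recursions \cite{Kesten}, and the boundary case of the threshold uses a Lyapunov function in the manner of Lamperti \cite{Lamperti}. We prove the versions that we need.

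\section{The Model}
\label{sec:model}
Time is discrete. The set $\Theta$ of states and the set $\mathcal N=\{1,\dots,n\}$ of agents are finite, and each has at least two elements. Agent $i$ holds a belief $\mu_{i,t}$ on $\Theta$ at time $t\ge0$. We write $\delta_\theta$ for the point mass at $\theta$. At each time $t\ge1$ agent $i$ receives a private signal $\omega_{i,t}$ from a finite set $S_i$, with law $\ell_i(\cdot|\theta)$ in state $\theta$. Probability and expectation in state $\theta$ are denoted by $\PP^\theta$ and $\EE^\theta$. Let
\[
D_i(\theta'\Vert\theta)=\sum_{s\in S_i}\ell_i(s|\theta')\log\frac{\ell_i(s|\theta')}{\ell_i(s|\theta)},
\qquad I(\theta,\theta')=\{i:\ell_i(\cdot|\theta)\ne\ell_i(\cdot|\theta')\}.
\]

At time $t$ agent $i$ takes an action $x_{i,t}$ in a finite set $X_i$. It is drawn from a \emph{choice rule} $\sigma_i(\cdot|\mu_{i,t})$, using fresh independent randomness. Thus agents are myopic. Agent $i$ observes the actions of a set $\mathcal N_i\not\ni i$ of neighbors, and he forms an estimate $\hat\mu_{ij,t}$ of the belief of each $j\in\mathcal N_i$. He then applies the update of \cite{JMST,MJ} to these estimates:
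\begin{equation}\label{eq:update}
\mu_{i,t+1}(\varphi)=a_i\,\mu_{i,t}(\varphi)\frac{\ell_i(\omega_{i,t+1}|\varphi)}{m_{i,t}(\omega_{i,t+1})}+\nu_{i,t}(\varphi),
\qquad \nu_{i,t}=\sum_{j\in\mathcal N_i}a_{ij}\hat\mu_{ij,t}.
\end{equation}
Here $m_{i,t}(s)=\sum_\varphi\ell_i(s|\varphi)\mu_{i,t}(\varphi)$. The weights are positive and satisfy $a_i+\sum_{j\in\mathcal N_i}a_{ij}=1$.

\begin{definition}
An \emph{estimator} specifies each probability distribution $\hat\mu_{ij,t}$ as a measurable function of all actions up to time $t$ and of auxiliary random seeds. The seeds are independent of the state, the signals, and the randomness in the choices. The estimator is \emph{local} if agent $i$'s estimates use only his neighbors' actions and his own seeds.
\end{definition}

An estimator may have unlimited memory and may be tailored to the parameters of the model. It has no access to private signals. We write $\F_t$ for the $\sigma$-field of the signals, actions, and seeds up to time $t$. The letters $c$ and $C$ denote positive constants that may change from line to line.

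\begin{definition}\label{def:rules}
The choice rules are \emph{responsive of order} $r\in(0,\infty)$ if for every $i$ and $\theta$ there is a set $X_i^\theta\subseteq X_i$ of \emph{dissenting} actions with the following properties. Put $b=\sigma_i(X_i^\theta|\delta_\theta)$, $g(\mu)=\sigma_i(X_i^\theta|\mu)-b$, and $e=1-\mu(\theta)$.
\begin{itemize}
\item[(a)] For all $\mu$, we have $g(\mu)\ge ce^r$ and $\Vert\sigma_i(\cdot|\mu)-\sigma_i(\cdot|\delta_\theta)\Vert_1\le Ce^r$.
\item[(b)] For each $\varphi\ne\theta$, the ratio $g(\mu)/e^r$ has a limit $g_\varphi$ as $e\to0$ and $\mu(\varphi)/e\to1$.
\end{itemize}
Responsive rules are \emph{noiseless} if $b=0$ for all $i$ and $\theta$. They are \emph{noisy} if $r=1$ and every $\sigma_i(\cdot|\delta_\theta)$ has full support. We set $d=1$ in the noiseless case and $d=2$ in the noisy case.
\end{definition}

The main examples have $X_i=\Theta$ and $X_i^\theta=\Theta\setminus\{\theta\}$. The \emph{Luce rule} $\sigma_i(\theta|\mu)\propto\mu(\theta)^r$ is noiseless of order $r$, and the case $r=1$ is probability matching. The \emph{logit rule} $\sigma_i(\theta|\mu)\propto\exp(u\mu(\theta))$ with $u>0$ is noisy. There can also be far fewer actions than states. For instance, give each state a different subset of $X_i$ of a fixed size, and let the agent sample a state from his belief and then play uniformly from its subset. This rule is noiseless of order one.

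\section{Asymptotic Learning}
We now determine when, and how fast, agents who use (\ref{eq:update}) can learn. Relative to a state $\theta$, write $e_{i,t}=1-\mu_{i,t}(\theta)$ and $\bar e_t=\max_ie_{i,t}$.

\begin{definition}
An estimator is \emph{consistent} if for every $\theta$ we have $\bar e_t\to0$ with $\PP^\theta$-probability one. The \emph{best exponent} $\beta^*(\theta)$ is the supremum of those $\beta$ for which some consistent estimator has $\bar e_t=O(t^{-\beta})$ with $\PP^\theta$-probability one.
\end{definition}

Consistency must be required in all states, since otherwise an estimator could simply guess $\theta$. The following assumption is in force for the rest of the paper.

\begin{assumption}\label{asmp}
\mbox{}
\begin{itemize}
\item[(a)] The network is strongly connected. In particular, $0<a_i<1$ for all $i$.
\item[(b)] All priors $\mu_{i,0}$ and all likelihoods $\ell_i(\cdot|\theta)$ have full support.
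\item[(c)] Given the state, signals are independent over time and across agents.
\item[(d)] The set $I(\theta,\theta')$ is nonempty whenever $\theta\ne\theta'$.
\end{itemize}
\end{assumption}

Part (d) is the distinguishability assumption of \cite{MJ}. When beliefs are hidden, it also matters whether the evidence is strong enough to outweigh the pull of the neighbors.

\begin{definition}
A state $\theta$ is \emph{escapable} if for every $\theta'\ne\theta$ some agent $i$ has
\[
D_i(\theta'\Vert\theta)\ge\log(1/a_i).
\]
It is \emph{strictly escapable} if these inequalities can be taken strict. Signals are \emph{weak} if $a_i\ell_i(s|\varphi)\le\ell_i(s|\theta)$ for all $i,s,\theta,\varphi$.
\end{definition}

To describe the exponent, fix $\theta$ and put $L_{i\varphi}(s)=\ell_i(s|\varphi)/\ell_i(s|\theta)$ for $\varphi\ne\theta$. Given an alternative $\theta'\ne\theta$, define
\[
\kappa_{i\varphi}=\sup\{q\ge0:\EE^{\theta}(a_iL_{i\varphi})^q\le1\},\qquad
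\kappa'_{i\varphi}=\sup\{q\ge0:\EE^{\theta'}(a_iL_{i\varphi})^q\le1\}.
\]
Since $\EE^\theta(a_iL_{i\varphi})=a_i<1$, we have $\kappa_{i\varphi}>1$, and both moments are strictly convex in $q$. Each moment is therefore less than one when $q$ lies strictly between zero and its index, and greater than one beyond its index. Call a pair $(i,\varphi)$ \emph{visible} if $\EE^{\theta'}L_{i\varphi}^r\ne\EE^\theta L_{i\varphi}^r$. With the conventions $1/0=\infty$ and $1/\infty=0$, let
\begin{align}
\bu(\theta)&=\min_{\theta'\ne\theta}\ \max_{i\in I(\theta,\theta'),\ \varphi\ne\theta}
\Big[\frac1{\min\{dr,\kappa'_{i\varphi}\}}-\frac1{\kappa_{i\varphi}}\Big],\label{eq:upper}\\
\bl(\theta)&=\min_{\theta'\ne\theta}\ \max_{(i,\varphi)\text{ visible}}
\Big[\frac1{d\min\{r,\kappa'_{i\varphi}\}}-\frac1{\kappa_{i\varphi}}\Big],\label{eq:lower}\\
\lambda(\theta)&=\min_{i\in\mathcal N,\ \varphi\ne\theta}\big[\log(1/a_i)+D_i(\theta\Vert\varphi)\big].\nonumber
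\end{align}
We will show that $\bl\le\beta^*\le\bu$, and that $\lambda$ is the best exponential rate whenever our exponential criterion is met. The following example illustrates the results.

\begin{example}
Take two states, binary signals that match the state with probability $2/3$, a common self-reliance $a$, and any strongly connected network. Under probability matching, exponential learning is possible exactly when $a\ge2^{-1/3}\approx0.79$. For $a\le1/2$ the best exponent is $1$. It falls to about $0.74$ at $a=2/3$, and it tends to infinity as $a\uparrow2^{-1/3}$. Thus more self-reliance can make the best speed worse. A consistent estimator can keep the number of wrong actions finite if $a>2/3$, but not if $a<2/3$. If agents instead choose the state they find more likely, a consistent estimator exists for $a>3/4$ and none exists for $a<3/4$.
\end{example}

We first record the elementary properties of the two bounds.

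\begin{lemma}\label{lem:bounds}
Suppose that the choice rules are noiseless or noisy.
\begin{itemize}
\item[(a)] $0<\bl(\theta)\le\bu(\theta)$.
\item[(b)] Both bounds are infinite if $\theta$ is escapable, and both are finite otherwise.
\item[(c)] If signals are weak, both bounds equal $1/(dr)$.
\item[(d)] For noiseless rules the bounds are equal if $|\Theta|=2$. For any $\Theta$, they are equal for Lebesgue almost every choice of the likelihoods.
\end{itemize}
\end{lemma}

\begin{proof}
Take $i\in I(\theta,\theta')$ and $\varphi=\theta'$, and drop the subscripts. This pair is visible, because $\EE^{\theta'}L^r-\EE^\theta L^r=\EE^\theta[(L-1)(L^r-1)]>0$. Moreover $\EE^\theta(aL)^{q+1}=a\,\EE^{\theta'}(aL)^q$, so
\begin{equation}\label{eq:gap}
\kappa_{i\theta'}>\kappa'_{i\theta'}+1\qquad\text{or}\qquad\kappa_{i\theta'}=\kappa'_{i\theta'}=\infty.
\end{equation}
For both kinds of rules $d\min\{r,\kappa'\}\le\kappa'+1$, so the bracket in (\ref{eq:lower}) is positive for this pair. The rest of (a) follows by comparing the brackets, since a visible pair has $i\in I(\theta,\theta')$.

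For (b), note that $\kappa'_{i\varphi}=0$ if and only if
\[
0\le\EE^{\theta'}\log(a_iL_{i\varphi})=\log a_i+D_i(\theta'\Vert\theta)-D_i(\theta'\Vert\varphi).
\]
The right side is largest at $\varphi=\theta'$. So some $\kappa'_{i\varphi}$ vanishes if and only if $D_i(\theta'\Vert\theta)\ge\log(1/a_i)$, and then $(i,\theta')$ is a visible pair with $\kappa'_{i\theta'}=0$.

In (c) all indices are infinite. In (d) it suffices that every pair with $i\in I(\theta,\theta')$ be visible, which we have shown for two states. In general, if $|S_i|\ge2$, then $\EE^{\theta'}L_{i\varphi}^r-\EE^\theta L_{i\varphi}^r$ is a real analytic function on the connected open set of agent $i$'s full-support likelihoods. It is nonzero when $\ell_i(\cdot|\varphi)=\ell_i(\cdot|\theta')\ne\ell_i(\cdot|\theta)$, so it is nonzero almost everywhere.
\end{proof}

We will use two classical results of L\'evy, both of which can be found in \cite{Durrett}.

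\begin{theorem}\label{thm:levy}
Let $(\mathcal G_t)$ be a filtration.
\begin{itemize}
\item[(a)] If $E_t\in\mathcal G_t$, then almost surely $E_t$ occurs infinitely often if and only if $\sum_t\PP(E_t|\mathcal G_{t-1})=\infty$.
\item[(b)] If $E\in\sigma(\bigcup_t\mathcal G_t)$, then $\PP(E|\mathcal G_t)\to1_E$ almost surely.
\end{itemize}
\end{theorem}

The next three lemmas concern a single agent, whose index we drop, and a reference state $\theta$ that need not be the true one. For $\varphi\ne\theta$ we call $\nu_t(\varphi)$ the \emph{doubt} in favor of $\varphi$. We write
\[
\bar\nu_t=\sum_{\varphi\ne\theta}\nu_t(\varphi),\qquad y_t(\varphi)=\frac{\mu_t(\varphi)}{\mu_t(\theta)}.
\]
Let $\bar L\ge1$ bound all likelihood ratios in the model. Since $m_t(s)\le(1+\bar Le_t)\ell(s|\theta)$, the update gives
\begin{equation}\label{eq:L}
\mu_{t+1}(\varphi)\ge\frac{aL_\varphi(\omega_{t+1})}{1+\bar Le_t}\,\mu_t(\varphi)+\nu_t(\varphi).
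\end{equation}
If $B$ is the Bayesian posterior, then $\mu_{t+1}(\theta)=aB(\theta)+1-a-\bar\nu_t$. This is at least $(1-\bar\nu_t)B(\theta)$ and at least $1-a-\bar\nu_t$. Hence, when $\bar\nu_t<1-a$,
\begin{equation}\label{eq:U}
y_{t+1}(\varphi)\le\frac{aL_\varphi(\omega_{t+1})}{1-\bar\nu_t}\,y_t(\varphi)+\frac{\nu_t(\varphi)}{1-a-\bar\nu_t}.
\end{equation}

\begin{lemma}[Contraction]\label{lem:contract}
Suppose that $q>0$ and $\EE^\vartheta(aL_\varphi)^q<1$. There are $\eta>0$, $\rho<1$, and $C$ such that, if $\bar\nu_t\le\eta$ and the next signal is generated by $\vartheta$, then
\[
\EE\big[y_{t+1}(\varphi)^q\,\big|\,\F_t\big]\le\rho\,y_t(\varphi)^q+C\nu_t(\varphi)^q.
\]
\end{lemma}

\begin{proof}
For each $\epsilon>0$ there is $C_\epsilon$ such that $(u+v)^q\le(1+\epsilon)u^q+C_\epsilon v^q$ for all $u,v\ge0$. Apply this to (\ref{eq:U}), and take $\epsilon$ and $\eta$ small.
\end{proof}

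\begin{lemma}[Amplification]\label{lem:amplify}
Suppose that $p>0$ and $\EE^\vartheta(aL_\varphi)^p>1$. There are $\eta,c,C>0$ with the following property. For every $R\ge1$ there is a set $\mathcal R(R)$ of signal strings of a length $w\le C(1+\log R)$, with $\PP^\vartheta$-probability at least $cR^{-p}$, such that for every estimator
\[
(\omega_{t+2},\dots,\omega_{t+w+1})\in\mathcal R(R)\quad\Longrightarrow\quad
\max_{t<u\le t+w+1}e_u\ge\min\{\eta,R\nu_t(\varphi)\}.
\]
\end{lemma}

\begin{proof}
Let $\xi=\log[aL_\varphi/(1+\bar L\eta)]$ and $\Lambda(q)=\log\EE^\vartheta\exp(q\xi)$, with $\eta$ so small that $\Lambda(p)>0$. The variable $\xi$ is not constant, since a constant $L_\varphi$ would equal one. By convexity $v=\Lambda'(p)>0$. Put $w=1+\lfloor(\log R)/v\rfloor$. Let $\mathcal R(R)$ consist of the strings along which the sum $\Sigma$ of the values of $\xi$ is at least $wv$. If such a string occurs and the error stays below $\eta$, then (\ref{eq:L}) gives $\mu_{t+w+1}(\varphi)\ge R\mu_{t+1}(\varphi)\ge R\nu_t(\varphi)$.

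Let $\tilde\PP$ be obtained by tilting the law of each signal by $\exp(p\xi-\Lambda(p))$. Under $\tilde\PP$ the mean of $\xi$ is $v$, and
\[
\PP^\vartheta(\Sigma\ge wv)\ge\exp\big(w\Lambda(p)-pwv-p\sqrt w\big)\,\tilde\PP\big(0\le\Sigma-wv\le\sqrt w\big).
\]
The last probability has a positive limit by the central limit theorem. So for large $w$ the left side is at least $\exp(-pwv)\ge\exp(-pv)R^{-p}$. For each of the finitely many other $w$ it is positive, because $\max\xi\ge v$.
\end{proof}

\begin{lemma}[Escape]\label{lem:escape}
Suppose that the true state is $\theta'\ne\theta$, that $D(\theta'\Vert\theta)\ge\log(1/a)$, and that $\bar\nu_t=0$ for all $t\ge t_0$. Then almost surely $e_t\not\to0$. If the inequality is strict, then almost surely $\liminf_t t^{-1}\sum_{u\le t}e_u>0$.
\end{lemma}

\begin{proof}
Let $V_t=-\log\mu_t(\theta')\ge0$ and $\xi_t=-\log(aL_{\theta'}(\omega_t))$. The $\xi_t$ are bounded and i.i.d., have mean at most zero, and are not identically zero. By (\ref{eq:L}),
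\[
V_{t+1}\le V_t+\xi_{t+1}+\bar Le_t.
\]
If the mean is negative, summing and using the strong law proves the second claim.

For the first claim, let $M_t=e_t/\mu_t(\theta')$. For $t\ge t_0$ the ratios of the beliefs in states other than $\theta$ follow Bayes' rule. Hence $M_t$ is a nonnegative martingale, and it is almost surely bounded. Fix $K$. When $M_t\le K$ we have $V_{t+1}\le V_t+\zeta$, where $\zeta=\xi_{t+1}+\bar LK\exp(-V_t)$. For large $V_t$,
\[
\sqrt{V_t+\zeta}\le\sqrt{V_t}+\frac{\zeta}{2V_t^{1/2}}-\frac{\zeta^2}{16V_t^{3/2}}.
\]
The conditional mean of $\zeta$ is at most $\bar LK\exp(-V_t)$, while that of $\zeta^2$ is bounded away from zero. So there is $v_0$ such that $\sqrt{V_t}$, started at any time after $t_0$ and stopped when $V_t<v_0$ or $M_t>K$, is a nonnegative supermartingale. It cannot tend to infinity. A union over $K$ and over starting times gives $\PP^{\theta'}(V_t\to\infty)=0$. Since $e_t\ge\exp(-V_t)$, the claim follows.
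\end{proof}

We turn to the limits that apply to every estimator. Fix $\theta\ne\theta'$, write $I=I(\theta,\theta')$, and work under $\PP^\theta$. Give each $i\in I$ an additional independent sequence of \emph{shadow signals} with law $\ell_i(\cdot|\theta')$, and include these in the filtration. For $\tau\ge0$ and $i\in I$, the \emph{shadow belief} $\mu^\tau_{i,t}$ equals $\mu_{i,t}$ up to time $\tau$. Afterwards it is updated with the shadow signals and the actual estimates. For $i\notin I$ put $\mu^\tau_{i,t}=\mu_{i,t}$. Define
\[
h_i(\mu)=\sum_{x\in X_i}\Big(\sqrt{\sigma_i(x|\mu)}-\sqrt{\sigma_i(x|\delta_\theta)}\Big)^2,\qquad
H_\tau=\sum_{t>\tau}\sum_{i\in I}\big[h_i(\mu_{i,t})+h_i(\mu^\tau_{i,t})\big].
\]
We need only two properties of the choice rules: for some $r_0>0$ and all $i$,
\begin{equation}\label{eq:h}
h_i(\mu)\le C(1-\mu(\theta))^{r_0}\qquad\text{and}\qquad\liminf_{\mu\to\delta_{\theta'}}h_i(\mu)>0.
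\end{equation}
By Definition~\ref{def:rules}(a), both hold with $r_0=dr$. Indeed, $h_i$ is at most the $\ell^1$ distance between the two action laws. It is at most a constant times the square of that distance when $\sigma_i(\cdot|\delta_\theta)$ has full support.

\begin{lemma}\label{lem:shadow}
If (\ref{eq:h}) holds and the estimator is consistent, then $\PP^\theta(H_\tau\le\epsilon)\le2\epsilon$ for all $\tau$ and all $\epsilon>0$.
\end{lemma}

\begin{proof}
Let $\QQ$ be the law under which all signals and seeds are distributed as before, but actions are drawn from the shadow beliefs. Under $\QQ$ the shadow beliefs are those of a society whose first $\tau$ signal profiles are generated by $\theta$ and whose later ones are generated by $\theta'$. This uses independence across agents, and the fact that estimates depend only on actions and seeds. By full support, the law of that society is equivalent to $\PP^{\theta'}$. Hence $\mu^\tau_{i,t}\to\delta_{\theta'}$ under $\QQ$, and (\ref{eq:h}) gives $\QQ(H_\tau<\infty)=0$.

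Let $\pi_t=\prod_{i\in I}\sigma_i(x_{i,t}|\mu^\tau_{i,t})/\sigma_i(x_{i,t}|\mu_{i,t})$ and $Z_t=\prod_{u\le t}\pi_u$. Under $\PP^\theta$, the process $Z_t$ is a nonnegative supermartingale with a limit $Z_\infty$. For $E\in\F_t$ and $u\ge t$ we have $\QQ(E)\ge\EE^\theta[Z_u1_E]$. Fatou's lemma and the monotone class theorem give $\QQ(E)\ge\EE^\theta[Z_\infty1_E]$ for every event $E$. Therefore $Z_\infty=0$ holds $\PP^\theta$-almost surely on $\{H_\tau<\infty\}$.

Let $\mathcal G_t$ be the $\sigma$-field just before the actions at time $t$. Let $\chi_t=\sum_x(\sqrt{P(x)}-\sqrt{P'(x)})^2$, where $P$ and $P'$ are the laws of the action profile under the actual and the shadow beliefs. Then $\chi_t=0$ for $t\le\tau$. Subadditivity of squared Hellinger distance over products and the triangle inequality give $\sum_t\chi_t\le2H_\tau$. For $\xi_t=1-\sqrt{\pi_t}$, direct computation gives
\[
\EE^\theta[\xi_t|\mathcal G_t]=\chi_t/2,\qquad
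\PP^\theta(\xi_t=1|\mathcal G_t)\le\EE^\theta[\xi_t^2|\mathcal G_t]\le\chi_t.
\]
By martingale convergence, $\sum\xi_t$ and $\sum\xi_t^2$ converge almost surely on $\{\sum\chi_t<\infty\}$. On that event $Z_\infty=\prod(1-\xi_t)^2$ can vanish only if some $\xi_t$ equals one. Consequently
\[
\PP^\theta(H_\tau\le\epsilon)\le\sum_t\PP^\theta\Big(\xi_t=1,\ \sum_{u\le t}\chi_u\le2\epsilon\Big)
\le\EE^\theta\sum_t\chi_t1_{\{\sum_{u\le t}\chi_u\le2\epsilon\}}\le2\epsilon.
\]
\end{proof}

The next two lemmas express the conflict described in Section~\ref{sec:intro}.

\begin{lemma}[Consistency requires doubt]\label{lem:much}
Suppose that (\ref{eq:h}) holds and the estimator is consistent. For $i\in I$ and $\varphi\ne\theta$, let $0<q_{i\varphi}\le r_0$ with $q_{i\varphi}<\min\{\kappa_{i\varphi},\kappa'_{i\varphi}\}$. Then, with $\PP^\theta$-probability one,
\[
\sum_t\sum_{i\in I}\sum_{\varphi\ne\theta}\nu_{i,t}(\varphi)^{q_{i\varphi}}=\infty.
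\]
\end{lemma}

\begin{proof}
Denote the $t$th term by $U_t$. Lemma~\ref{lem:contract} applies to each $(i,\varphi)$ with $q=q_{i\varphi}$, both for $\vartheta=\theta$ and for $\vartheta=\theta'$, and we take common constants. Choose $\eta'>0$ so that $U_t\le\eta'$ implies $\bar\nu_{i,t}\le\eta$ for all $i\in I$. It suffices to show, for each $t_1$, that the event $E=\{\sum_{t\ge t_1}U_t\le\eta'\}$ is null.

Let $E_t=\{\sum_{t_1\le u<t}U_u\le\eta'\}$. These events decrease to $E$, and $E_{t+1}\in\F_t$. Let $y_t$ be agent $i$'s actual odds on $\varphi$, or his shadow odds for some $\tau\ge t_1$. For $t\ge t_1$,
\[
\EE^\theta[y_{t+1}^q1_{E_{t+1}}]\le\rho\,\EE^\theta[y_t^q1_{E_t}]+C\,\EE^\theta[U_t1_{E_{t+1}}].
\]
The last terms do not depend on $\tau$, and their sum is at most $C\eta'$. Also $y_{t_1}$ is bounded, because $\mu_{i,t+1}(\theta)\ge a_i\mu_{i,t}(\theta)/\bar L$. So $\EE^\theta[y_t^q1_E]$ is bounded by a summable sequence that does not depend on $\tau$.

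By (\ref{eq:h}), $h_i(\mu)\le C\sum_{\varphi\ne\theta}(\mu(\varphi)/\mu(\theta))^{q_{i\varphi}}$. Hence $\EE^\theta[H_\tau1_E]\to0$ as $\tau\to\infty$. Lemma~\ref{lem:shadow} and Markov's inequality give $\PP^\theta(E)\le2\epsilon+\EE^\theta[H_\tau1_E]/\epsilon$. Let $\tau\to\infty$ and then $\epsilon\to0$.
\end{proof}

\begin{lemma}[Speed limits doubt]\label{lem:little}
Let $\beta>0$ and $1/\kappa_{i\varphi}<1/q<\beta+1/\kappa_{i\varphi}$. For every estimator, $\sum_t\nu_{i,t}(\varphi)^q<\infty$ holds $\PP^\theta$-almost surely on the event $G$ that $e_{i,t}\le t^{-\beta}$ for all large $t$.
\end{lemma}

\begin{proof}
Drop the indices $i$ and $\varphi$. On $G$ we have $\nu_t\le e_{t+1}\le t^{-\beta}$ for large $t$, which settles the case $\kappa=\infty$. Otherwise choose $p>\kappa$ with $1/q<\beta+1/p$, and let $u_t=\min\{1,t^\beta\nu_t\}$.

Let $F_t$ be the event that $u_t^p>t^{-2}$ and that the signals starting at time $t+2$ form a string in the set $\mathcal R(2/u_t)$ of Lemma~\ref{lem:amplify}. When $u_t^p>t^{-2}$ we have $\PP^\theta(F_t|\F_t)\ge cu_t^p$. The event $F_t$ forces an error of at least $\min\{\eta,2t^{-\beta}\}$ after time $t$. So on $G$ only finitely many $F_t$ occur.

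There is an integer $J$ such that $F_t\in\F_{t+Jk}$ for all $t$ in the block $[2^k,2^{k+1})$. Split the block into residue classes modulo $Jk$. Along one class, multiply the indicator that no $F_t$ has yet occurred by the exponential of the running sum of the $\PP^\theta(F_t|\F_t)$. This product is a supermartingale, because $(1-x)\exp(x)\le1$. Hence the probability that no $F_t$ occurs in the block while $\sum_t\PP^\theta(F_t|\F_t)\ge Jk^2$ is at most $Jk\exp(-k)$.

By the Borel--Cantelli lemma, the sum of $u_t^p$ over the block is $O(k^2)$ almost surely on $G$. Since $q<p$, H\"older's inequality gives
\[
\sum_{2^k\le t<2^{k+1}}\nu_t^q\le2^{-k\beta q}\,2^{k(1-q/p)}\,O(k^2)
\]
for large $k$. This is summable, because $\beta q>1-q/p$.
\end{proof}

\begin{theorem}[Speed limit]\label{thm:limit}
Suppose that the choice rules are noiseless or noisy. For every consistent estimator, every $\theta$, and every real $\beta>\bu(\theta)$, we have $\limsup_tt^\beta\bar e_t=\infty$ with $\PP^\theta$-probability one. Moreover, every consistent estimator has $\liminf_tt^{-1}\log\bar e_t\ge-\lambda(\theta)$ with $\PP^\theta$-probability one.
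\end{theorem}

\begin{proof}
Let $\theta'$ attain the minimum in (\ref{eq:upper}). Since $\beta>\bu(\theta)>0$, for each $i\in I$ and $\varphi\ne\theta$ we can choose $q_{i\varphi}$ with
\[
\max\Big\{\frac1{dr},\frac1{\kappa'_{i\varphi}},\frac1{\kappa_{i\varphi}}\Big\}<\frac1{q_{i\varphi}}<\beta+\frac1{\kappa_{i\varphi}}.
\]
Lemmas~\ref{lem:much} and~\ref{lem:little} show that the event that $\bar e_t\le t^{-\beta}$ for all large $t$ is null. Applying this with a slightly smaller $\beta$ proves the first claim. For the second, (\ref{eq:L}), the strong law, and $\bar e_t\to0$ give $\liminf_tt^{-1}\log\mu_{i,t}(\varphi)\ge\log a_i-D_i(\theta\Vert\varphi)$ for all $i$ and $\varphi\ne\theta$.
\end{proof}

We now construct a local estimator for noiseless or noisy rules. Each agent holds a \emph{conjecture}, a state of which he supposes his neighbors to be nearly certain. He tests it against their actions and redraws it when it is rejected. From time to time a designated agent adds a small pulse of doubt to his estimates, so that his later actions reflect his signals.

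\medskip\noindent\emph{Experiments.}
Call $\theta$ \emph{free} if it is escapable, strictly so in the noisy case. Free states need no pulses. For every other $\theta$, fix a target $0<\beta_\theta<\bl(\theta)$. For each $\theta'\ne\theta$ choose a visible pair $(j,\varphi)$ whose bracket in (\ref{eq:lower}) exceeds $\beta_\theta$, taking one with $\kappa'_{j\varphi}=0$ if there is one. We call $j$ the \emph{experimenter} for $(\theta,\theta')$. Choose a number $\alpha>\beta_\theta+1/\kappa_{j\varphi}$ as follows.
\begin{itemize}
\item If $\kappa'_{j\varphi}\ge r$, the experiment is \emph{direct}, and we require $\alpha r<1/d$. In this case $\kappa'_{j\psi}>0$ for all $\psi\ne\theta$, by the proof of Lemma~\ref{lem:bounds}(b).
\item If $\kappa'_{j\varphi}<r$, the experiment is \emph{amplified}, and we require
\[
\alpha\kappa'_{j\varphi}<1/d<\alpha\min\{r,\kappa_{j\varphi}\}.
\]
This is possible because the bracket exceeds $\beta_\theta>0$, which forces $\kappa'_{j\varphi}<\kappa_{j\varphi}$.
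\end{itemize}

\noindent\emph{Estimates.}
Initial conjectures are arbitrary. Block $k\ge10$ runs from time $T=2^k$ to time $2T$. Its \emph{pulse times} are $T+lk^2$ for $1\le l\le N$, where $N=\lfloor T/k^2\rfloor-1$. Let $\vartheta_k$ cycle through $\Theta$ with period $|\Theta|$. An agent with conjecture $\theta$ estimates every neighbor's belief by $\delta_\theta$, with one exception. If he is the experimenter for $(\theta,\vartheta_k)$, then at the pulse times of block $k$ he uses
\[
(1-T^{-\alpha})\delta_\theta+T^{-\alpha}\delta_\varphi.
\]

\noindent\emph{Tests.}
Put $\gamma=1-1/d$. At time $2T$, after seeing that period's actions, an agent with conjecture $\theta$ tests each neighbor $j$. With $b$ and $g$ as in Definition~\ref{def:rules} for $(j,\theta)$, he computes
\[
K=\sum_{t\in W}\big(1_{\{x_{j,t}\in X_j^\theta\}}-b\big).
\]
In the \emph{default test}, $W=\{T+1,\dots,2T\}$ and $j$ fails if $K>k^3T^\gamma$. There are two exceptions.
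\begin{itemize}
\item If the rules are noiseless and $\theta$ is free, then $W$ is the same and $j$ fails if $K>0$.
\item If $j$ is the experimenter of a direct experiment for $(\theta,\vartheta_k)$, then $W$ consists of the pulse times plus two. Let $M=Ng_\varphi\,(a_j(1-a_j)T^{-\alpha})^r$. Agent $j$ fails if $K/M$ is at least as close to $\EE^{\vartheta_k}L_{j\varphi}^r$ as to $\EE^\theta L_{j\varphi}^r$.
\end{itemize}
If any neighbor fails, the agent draws a new conjecture uniformly from $\Theta$ and uses it from time $2T$ on.

\medskip
To analyze this estimator we use the \emph{frozen} system, in which the conjectures of some block $k_0$ are kept forever, whatever the tests say. It agrees with the actual system until a conjecture changes.

\begin{lemma}\label{lem:frozen}
There is $k_1$ such that the following hold in the frozen system for every $k_0\ge k_1$, conditionally on any history up to time $2^{k_0}$.
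\begin{itemize}
\item[(a)] If all conjectures equal the true state $\theta$, then with probability at least $1/2$ no test is failed in any block $k>k_0$. Almost surely, $t^{-1}\log\bar e_t\to-\lambda(\theta)$ if $\theta$ is free, and $\bar e_t=O(t^{-\beta_\theta})$ otherwise.
\item[(b)] If all conjectures equal $\theta$ and the true state is $\theta'\ne\theta$, then almost surely some test is failed.
\item[(c)] If $i$ conjectures $\theta=\vartheta_{k_0}$ and his neighbor $j$ does not, then in any state $j$ fails $i$'s test in block $k_0$ with probability at least $1/2$.
\end{itemize}
\end{lemma}

\begin{proof}
Say that a statement about block $k$ holds \emph{typically} if its failure probability is bounded by a summable sequence in $k$ that depends neither on $k_0$ nor on the history.

In the frozen system the estimates are deterministic. Given the signals, the actions are therefore independent, and $K$ has mean $A=\sum_{t\in W}g(\mu_{j,t})$ and variance at most $bT+A\le T^{2\gamma}+A$. By Chebyshev's inequality, typically
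\begin{equation}\label{eq:cheb}
|K-A|\le k\sqrt{T^{2\gamma}+A}.
\end{equation}

In (c), agent $j$ gives his own conjecture probability at least $(1-a_j)/2$ at all times in $W$. Thus $A\ge cT$. There is no experiment for $(\theta,\theta)$, so (\ref{eq:cheb}) proves (c).

Now let all conjectures equal $\theta$. If $k_1$ is large, all doubts are small enough for Lemma~\ref{lem:contract}, which we use with finitely many values of $q$. Also $\mu_{i,t}(\theta)\ge(1-a_i)/2$ for $t>2^{k_0}$, so the odds are bounded. Hence, whenever the $q$th moment of $a_iL_{i\psi}$ in the true state is less than one,
\begin{equation}\label{eq:moment}
\EE\,y_{i,t}(\psi)^q\le C\rho^{t-u}+C\sum_{v=u}^{t-1}\rho^{t-1-v}\nu_{i,v}(\psi)^q,\qquad2^{k_0}<u\le t.
\end{equation}

\emph{Direct experiments.} Consider a direct experiment for $(\theta,\theta')$, with true state $\vartheta\in\{\theta,\theta'\}$. For small $q>0$, the bound (\ref{eq:moment}) applies to the experimenter $j$ and every $\psi\ne\theta$. He has no doubt in the $k^2-1$ periods before a pulse time $t$. Hence $\PP(e_{j,t}>T^{-2\alpha})\le C\rho^{k^2}T^{2\alpha q}$, and typically $e_{j,t}\le T^{-2\alpha}$ at all pulse times of the block. Two steps of (\ref{eq:update}) then give
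\[
\mu_{j,t+2}=\delta_\theta+a_j(1-a_j)T^{-\alpha}L_{j\varphi}(\omega_{j,t+2})(\delta_\varphi-\delta_\theta)+O(T^{-2\alpha}).
\]
By Definition~\ref{def:rules}(b), $A/M$ differs by $o(1)$ from the average of $N$ independent copies of $L_{j\varphi}^r$. That average is typically within $1/k$ of its mean. Since $M\ge cT^{1-\alpha r}/k^2$ and $1-\alpha r>\gamma$, the right side of (\ref{eq:cheb}) is $o(M)$. So typically $K/M=\EE^\vartheta L_{j\varphi}^r+o(1)$. By visibility, the test is typically passed if $\vartheta=\theta$ and typically failed if $\vartheta=\theta'$.

\emph{Proof of (a).} We have $g(\mu_{j,t})\le C\sum_{\psi\ne\theta}y_{j,t}(\psi)^{q_\psi}$ whenever $0<q_\psi\le r$. Take $q_\psi=\min\{r,1\}$, with one exception: for the experimenter in an amplified experiment, take $q_\varphi<\min\{r,\kappa_{j\varphi}\}$ with $\alpha q_\varphi>1/d$. His pulses then satisfy $NT^{-\alpha q_\varphi}\le T^\gamma$. So (\ref{eq:moment}) with $u=T+1$ gives $\EE A\le CT^\gamma$ in every default test. Typically $A\le k^2T^\gamma$, and by (\ref{eq:cheb}) the test is passed.

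If $\theta$ is free there are no pulses. Then (\ref{eq:moment}) with $u=2^{k_0}+1$ gives $\EE A\le C\rho^{T/2}$ for $k>k_0$, and in the noiseless case this bounds $\PP(K>0)$. Thus all tests in blocks $k>k_0$ are typically passed. For large $k_1$ the total failure probability is below $1/2$.

For free $\theta$, the inequalities (\ref{eq:U}) and (\ref{eq:L}) and the strong law give $t^{-1}\log\mu_{i,t}(\psi)\to\log a_i-D_i(\theta\Vert\psi)$, which is the claimed rate. For other $\theta$, the odds $y_{i,t}(\psi)$ decay exponentially if agent $i$ never pulses toward $\psi$. If he does, then $\nu_{i,v}(\psi)\le(v/2)^{-\alpha}$ for some $\alpha>\beta_\theta+1/\kappa_{i\psi}$. Choose $q<\kappa_{i\psi}$ with $(\alpha-\beta_\theta)q>1$. By (\ref{eq:moment}) and Markov's inequality,
\[
\PP\big(y_{i,t}(\psi)>t^{-\beta_\theta}\big)=O\big(t^{-(\alpha-\beta_\theta)q}\big).
\]
The Borel--Cantelli lemma finishes the proof of (a).

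\emph{Proof of (b).} Every agent is observed by someone. Suppose first that $\theta$ is free, and apply Lemma~\ref{lem:escape} to an agent $j$ who satisfies the escape inequality for $\theta'$, strictly in the noisy case. In the noiseless case $\sum_tg(\mu_{j,t})=\infty$, so $j$ eventually dissents and fails. In the noisy case $A\ge cT$ in infinitely many blocks, so he fails by (\ref{eq:cheb}).

If $\theta$ is not free, consider the blocks with $\vartheta_k=\theta'$. Direct experiments were treated above. For an amplified one, choose $p>\kappa'_{j\varphi}$ with $\alpha p<1/d$, and apply Lemma~\ref{lem:amplify} with $R=T^\alpha$. The strings have length $O(k)$, so they fit between consecutive pulses. Each pulse is followed by such a string with probability at least $cT^{-\alpha p}$, independently of the others. Each occurrence raises $e_{j,t}$ to at least $\min\{\eta,1-a_j\}$ and so adds a positive constant to $A$. The number of occurrences is binomial with mean at least $cT^{1-\alpha p}/k^2$, and $1-\alpha p>\gamma$. Hence typically $A\ge T^{\gamma+\epsilon}$ for some fixed $\epsilon>0$, and $j$ fails by (\ref{eq:cheb}).
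\end{proof}

\begin{theorem}[Attainability]\label{thm:attain}
Suppose that the choice rules are noiseless or noisy. The local estimator above is consistent. For every $\theta$, with $\PP^\theta$-probability one, $t^{-1}\log\bar e_t\to-\lambda(\theta)$ if $\theta$ is free, and $\bar e_t=O(t^{-\beta_\theta})$ otherwise.
\end{theorem}

\begin{proof}
Let $\theta$ be the true state, and let $E$ be the event that all conjectures equal $\theta$ from some block on. By Lemma~\ref{lem:frozen}(a), it suffices to show that $\PP^\theta(E)=1$.

Suppose that someone is about to redraw at the end of a block $k\ge k_1$. We claim that the conditional probability of $E$ is at least a positive constant. Imagine that every agent makes a draw at the end of every block, whether or not he uses it. With probability bounded away from zero, all draws at this time and at the next $n|\Theta|$ block ends equal $\theta$. Condition on this event, which does not affect the signals or the randomness in the choices.

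During these blocks the set of agents who conjecture $\theta$ is nonempty and cannot shrink. If it is not all of $\mathcal N$, strong connectivity gives an agent $i$ outside it with a neighbor inside it. Within $|\Theta|$ blocks, either $i$ has joined the set or $\vartheta_k$ equals his conjecture. In the latter case he joins with probability at least $1/2$, by Lemma~\ref{lem:frozen}(c). So with probability at least $2^{-n}$ all agents conjecture $\theta$ within $(n-1)|\Theta|$ blocks. The next block end cannot change this. By Lemma~\ref{lem:frozen}(a), with probability at least $1/2$ no later one does. This proves the claim.

By Theorem~\ref{thm:levy}(b), $E$ holds almost surely on the event that there are infinitely many redraws. If there are only finitely many, then from some block $k_0\ge k_1$ on the system agrees with a frozen one in which no test is failed. By Lemma~\ref{lem:frozen}(b), and by repeated use of Lemma~\ref{lem:frozen}(c), this has probability zero unless all conjectures equal $\theta$.
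\end{proof}

Combining the two directions gives the main result.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{asmp} hold, and let the choice rules be noiseless or noisy.
\begin{itemize}
\item[(a)] There is a consistent local estimator.
\item[(b)] For noiseless rules, some consistent estimator makes $\bar e_t$ decay exponentially with positive $\PP^\theta$-probability if and only if $\theta$ is escapable. The best rate is then $\lambda(\theta)$, and a local estimator attains it almost surely. For noisy rules, escapability is necessary and strict escapability is sufficient, with the same best rate.
\item[(c)] If $\theta$ is not escapable, then $0<\bl(\theta)\le\beta^*(\theta)\le\bu(\theta)<\infty$. If signals are weak, then $\beta^*(\theta)=1/r$ for noiseless rules and $\beta^*(\theta)=1/2$ for noisy rules.
\item[(d)] For noiseless rules,
\[
\beta^*(\theta)=\min_{\theta'\ne\theta}\ \max_{i\in I(\theta,\theta'),\ \varphi\ne\theta}
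\Big[\frac1{\min\{r,\kappa'_{i\varphi}\}}-\frac1{\kappa_{i\varphi}}\Big]
\]
holds for all likelihoods if $|\Theta|=2$, and for Lebesgue almost all likelihoods in general.
\end{itemize}
\end{theorem}

\begin{proof}
Theorem~\ref{thm:attain} gives (a), sufficiency in (b), and $\beta^*\ge\bl$. Theorem~\ref{thm:limit} gives $\beta^*\le\bu$ and the optimality of $\lambda$. If $\theta$ is not escapable, then $\bu(\theta)$ is finite by Lemma~\ref{lem:bounds}(b), so Theorem~\ref{thm:limit} also gives necessity in (b). The remaining statements follow from Lemma~\ref{lem:bounds}.
\end{proof}

Exact best responses are not responsive, and for them learning itself can be impossible. Let $\Theta=\{\theta,\theta'\}$. Suppose that agent $i$ plays $\theta'$ when $\mu(\theta')>z_i$ and plays $\theta$ when $\mu(\theta')<z_i$, where $0<z_i<1$. Call him \emph{outspoken at $\theta$} if
\begin{equation}\label{eq:out}
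(a_i-z_i)\max_sL_{i\theta'}(s)>1-z_i.
\end{equation}
The definition at $\theta'$ exchanges the states and replaces $z_i$ by $1-z_i$.

\begin{theorem}[Best responses]\label{thm:br}
Consider these choice rules with two states, and suppose that the two sides of (\ref{eq:out}) differ for every agent at both states. A consistent estimator exists if and only if each state has an outspoken agent. In that case
\[
\beta^*(\theta)=\max_{i\text{ outspoken at }\theta}\Big[\frac1{\kappa'_{i\theta'}}-\frac1{\kappa_{i\theta'}}\Big]>0,
\]
and every smaller exponent is attained by a consistent local estimator.
\end{theorem}

\begin{proof}
Fix $i$, let $L=\max_sL_{i\theta'}(s)\ge1$, and put $f(z)=a_iLz/(1-z+Lz)$. The function $f$ is increasing and concave, and $f(1)<1$. Its iterates from any $z\in(0,1]$ converge to its largest fixed point $z^*$ in $[0,1]$. Condition (\ref{eq:out}) says that $f(z_i)>z_i$. So $z^*>z_i$ for outspoken agents, and $z^*<z_i$ for the others. By (\ref{eq:update}),
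\[
e_{i,t+1}\le f(e_{i,t})+\bar\nu_{i,t},
\]
with equality when the signal attains $L$. An outspoken agent has $a_iL>1$. His indices are therefore finite, and his bracket is positive by (\ref{eq:gap}).

Consider a consistent estimator under $\PP^\theta$. Then $\bar\nu_{i,t}\le e_{i,t+1}\to0$. If $i$ is not outspoken, some iterate of $f$ maps $1$ below $z_i$. By continuity there is an almost surely finite time after which his actual belief and all his shadow beliefs in $\theta'$ stay below $z_i$. He then contributes nothing to $H_\tau$ for large $\tau$.

Property (\ref{eq:h}) holds for every $r_0$. Lemma~\ref{lem:much} therefore holds with $I$ replaced by the set of outspoken agents: its proof bounds their part of $H_\tau$, and the rest of $H_\tau$ tends to zero almost surely. If this set is empty, we have a contradiction. Otherwise the proof of Theorem~\ref{thm:limit}, with a large $r_0$ in place of $dr$, gives the upper bound on $\beta^*(\theta)$.

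Conversely, suppose that each state has an outspoken agent. Use the construction with $d=1$, with no free states, and with $r$ larger than all finite indices. For each state take an amplified experiment by a maximizing outspoken agent. Playing the other state counts as dissent, so $b=0$ and $g(\mu)\le C(1-\mu(\theta))^r$. The lower bound on $g$ is missing, and for this estimator it was needed in two places.

In Lemma~\ref{lem:frozen}(b), once the error has reached $\min\{\eta,1-a_j\}$, a fixed number of further signals that attain $L$ take it above $z_j$. Appending these signals changes the success probability after each pulse only by a constant factor, conditionally on the past. So the number of successes dominates a binomial variable with a mean of the same order as before.

In Lemma~\ref{lem:frozen}(c), agent $j$ conjectures $\theta'$. A signal $s$ with $\ell_j(s|\theta)\le\ell_j(s|\theta')$ gives $\mu_{j,t+1}(\theta)\le a_j\mu_{j,t}(\theta)+o(1)$ as $k\to\infty$. A run of such signals of fixed length makes him play $\theta'$. Hence $A\ge cT$ with probability tending to one. The rest of the proof of Theorem~\ref{thm:attain} is unchanged.
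\end{proof}

We close the section with three consequences. The first concerns wrong actions. Write $D_i^{(1+r)}(\theta'\Vert\theta)=r^{-1}\log\EE^{\theta'}L_{i\theta'}^r$ for the R\'enyi divergence of order $1+r$.

\begin{corollary}
Consider two states and the Luce rule of order $r$. If $D_i^{(1+r)}(\theta'\Vert\theta)>\log(1/a_i)$ for some $i$, then some consistent local estimator produces finitely many wrong actions, $\PP^\theta$-almost surely. If $D_i^{(1+r)}(\theta'\Vert\theta)<\log(1/a_i)$ for all $i$, then every consistent estimator produces infinitely many, $\PP^\theta$-almost surely.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:levy}(a), wrong actions are finite in number exactly when $\sum_t\bar e_t^{\,r}<\infty$. The first hypothesis says that $\kappa'_{i\theta'}<r$. If $\theta$ is free, the errors decay exponentially. Otherwise make $i$ the experimenter, with a small target $\beta_\theta$. The experiment is amplified, so there is $q<\min\{r,\kappa_{i\theta'}\}$ with $\alpha q>1$. Then (\ref{eq:moment}) shows that the sum is finite once all conjectures are correct.

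The second hypothesis says that $r<\kappa'_{i\theta'}\le\kappa_{i\theta'}$ for all $i\in I$. Lemma~\ref{lem:much} with $q_{i\theta'}=r$ and the inequality $e_{i,t+1}\ge\nu_{i,t}(\theta')$ show that the sum is infinite.
\end{proof}

The second consequence concerns the estimator $\hat\mu_{ij,t}=\delta_{x_{j,t}}$ of \cite{SAJ}. With two states, it is optimal whenever exponential learning is possible at both.

\begin{corollary}
With two states and a Luce rule, the estimator $\hat\mu_{ij,t}=\delta_{x_{j,t}}$ is consistent if and only if both states are escapable. It then attains the rate $\lambda(\theta)$ at each state $\theta$.
\end{corollary}

\begin{proof}
Let $\theta$ be true, and suppose that someone plays $\theta$ at time $t$. An agent who has just seen $\theta$ played gives it probability at least $\min a_{ij}$, and this belief falls by at most a constant factor per period. So with probability bounded away from zero, everyone plays $\theta$ at time $t+n$.

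From then on, compare with the system in which all estimates stay at $\delta_\theta$. There $\mu_{i,u}(\theta)\ge1-a_i$, so $g(\mu_{i,u})$ is bounded away from one. Also $\sum_u\EE g(\mu_{i,u})\le C$ by Lemma~\ref{lem:contract}. By Jensen's inequality, the probability $\EE\prod_{i,u}(1-g(\mu_{i,u}))$ that nobody ever dissents is bounded away from zero. On that event the errors decay at rate $\lambda(\theta)$.

In particular, exponential decay has positive probability in each state. If the estimator is consistent, Theorem~\ref{thm:main}(b) shows that both states are escapable. Conversely, if $\theta'$ is escapable, then Lemma~\ref{lem:escape} and Theorem~\ref{thm:levy}(a) show that under $\PP^\theta$ play cannot settle on $\theta'$. So $\theta$ is played infinitely often, and by Theorem~\ref{thm:levy}(b) play settles on $\theta$ almost surely.
\end{proof}

The last consequence is that the exponential regime is an advantage of arithmetic over geometric pooling.

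\begin{corollary}
Replace the convex combination in (\ref{eq:update}) by the normalized geometric mean with the same weights, and require the estimates to have full support. For noiseless or noisy rules, every consistent estimator then has $\sum_t\bar e_t^{\,dr}=\infty$ with $\PP^\theta$-probability one, for every $\theta$.
\end{corollary}

\begin{proof}
The proof of Lemma~\ref{lem:shadow} does not use the form of the update. Now $\log y_{i,t+1}(\varphi)$ equals $a_i\log y_{i,t}(\varphi)+a_i\log L_{i\varphi}(\omega_{i,t+1})$ plus a function of the estimates. So the actual and shadow log-odds never differ by more than $2\log\bar L/(1-a_i)$. It follows that $H_\tau\le C\sum_{t>\tau}\bar e_t^{\,dr}$. Letting $\tau\to\infty$ in Lemma~\ref{lem:shadow} gives $\PP^\theta(\sum_t\bar e_t^{\,dr}<\infty)\le2\epsilon$ for every $\epsilon>0$.
\end{proof}

\section{Conclusion and Future Direction}
We asked how well the linear update can perform when beliefs are estimated from actions. Under Assumption~\ref{asmp}, and for noiseless or noisy choice rules, a suitable estimator recovers almost sure learning without any further condition on the signals. Exponential speed is more fragile. It requires an individual whose evidence outweighs his reliance on others, and additional agents below this threshold cannot replace him. Without such an individual the best speed is polynomial. With exact best responses and two states, learning itself requires individuals who can be moved to dissent by their own signals.

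Several questions remain. The bounds (\ref{eq:upper}) and (\ref{eq:lower}) can differ for noisy rules with strong signals. They can also differ for exceptional signal structures with three or more states, including some in which an agent cannot tell certain states apart. The exponential threshold for noisy rules is open at equality. Our estimator is tuned to the likelihoods and may take a long time to settle, so it would be useful to know the cost of not knowing them and how the settling time depends on the network. Finally, our agents are myopic and their signals are conditionally independent. We do not know the best speed when agents act strategically or when their signals are correlated.

\end{document}
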